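# Lower Bounds for Exact Equilibria in Stopping Games with a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brice, Henzinger and Thejaswini approximate the constrained existence problem of Nash equilibria in concurrent stopping games in two steps: they pass to a finite horizon, and they round payoffs to a grid. We study the cost of doing without the second step. Throughout, strategies may use randomisation and memory, and past actions are observed.

We first show that, with two players, exact constrained existence is NEXPTIME-complete in acyclic concurrent games, and 2-NEXPTIME-complete in stopping games truncated at a horizon written in binary. The latter holds for one fixed game, with the horizon as the only input. We deduce that the running time announced for the approximate problem, exponential in the game and polynomial in the bit-size of $\varepsilon$, cannot be achieved unless EXPTIME = NEXPTIME.

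We then turn to acyclic turn-based games. There, exact constrained existence, with lower and upper bounds on payoffs, is NEXPTIME-hard for three players and in PSPACE for two.

## 1 Introduction

Stochastic games model systems in which several agents, each with its own goal, act on a shared and uncertain environment. In a *concurrent* game, the agents choose their actions simultaneously, and these actions determine a random move in a finite graph. Rewards are paid when a terminal vertex is reached. The designer of such a system wants to know whether a desirable outcome is stable. This is the *constrained existence problem*: is there a Nash equilibrium (NE) whose expected payoffs lie in given intervals?

Ummels and Wojtczak proved that problem undecidable [UW11]. Brice, Henzinger and Thejaswini [BHT26] recently gave an approximate algorithm for *stopping* games, in which a terminal vertex is reached almost surely whatever the players do. They first restrict the use of memory to an initial segment of the play, of exponential length. They then run a backward induction over that segment, rounding payoffs to a grid at each step.

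The first step already makes the problem decidable, so one may ask whether the second is needed. Can the backward induction be carried out exactly in exponential time? Failing that, can the grid be refined at a cost polynomial in the number of digits? The latter is announced in [BHT26], and it is achievable for correlated equilibria in two-player acyclic turn-based games [ZCC24].

Earlier bounds do not settle these questions. In one-round games, constrained existence is NP-complete for two players [GZ89] and $\exists\mathbb R$-complete for three [GMVY18]. It is NP-hard on two-player game trees with chance moves [LRTZ06]. Hansen and Sølvsten [HS20] show $\exists\mathbb R$-completeness for memoryless NEs in acyclic turn-based games with seven players. They also observe that general NEs of an acyclic game can be handled by unfolding it into a tree, which takes exponential space. Rajasekaran and Vardi [RV25] study finite-horizon games in which the strategy profile is given and must be verified. To our knowledge, the best lower bound for acyclic games is the PSPACE-hardness of [BHT26], which uses an unbounded number of players.

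**Contributions.** Our first contribution is the complexity of the exact finite-horizon problem for two players. It is NEXPTIME-complete in acyclic concurrent games (Theorem 8). When a stopping game is truncated at a horizon given in binary, it is 2-NEXPTIME-complete, even for one fixed game (Theorem 9). An exact exponential-time algorithm for truncated games is therefore impossible, without any complexity assumption. Both lower bounds have a constant gap in payoffs, and both also hold for subgame-perfect equilibria.

We deduce that the dependence on $\varepsilon$ announced in [BHT26] would imply EXPTIME = NEXPTIME, even if it held only for two-player acyclic games (Corollary 10). This does not conflict with membership of the approximate problem in EXPTIME.

Our second contribution is that concurrency can be replaced by a third player. The problem is NEXPTIME-hard in three-player acyclic turn-based games, already for the constraint that all payoffs equal $0$ (Theorem 15). In two-player acyclic turn-based games it is in PSPACE (Proposition 16).

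NEXPTIME-hardness in finite-horizon models usually comes from private information, as in [BGIZ02]. Here the whole past is public, and the hardness comes from arithmetic. Incentives can force a player to randomise with a probability equal to the value of a subgame. Repeated squaring then gives probabilities with exponentially many digits, so that one expected payoff can record an exponentially long computation.

**Origin of the techniques.** Succinct arithmetic on sets of numbers is a known source of NEXPTIME-hardness [MW07, Tra06]. We give a direct reduction, because we need a periodic one. Doubly exponentially small probabilities occur in zero-sum concurrent games [HKM09]. Testing a payoff through an option to leave the game comes from [UW11], and [HS20] use such options to multiply the probabilities of a memoryless profile. Encoding an input in a size parameter goes back to [JS74, GI09].

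**Structure of the paper.** Section 2 contains the definitions. Section 3 treats two-player concurrent games, and Section 4 treats turn-based games. Section 5 discusses the remaining questions.

## 2 Preliminaries

**Sets of numbers.** For sets $S,S'$ and a number $\lambda$, we write $S+S'=\{x+x' \mid x\in S,\ x'\in S'\}$ and $\lambda S=\{\lambda x\mid x\in S\}$.

**Games.** We use the model of [BHT26]. A game $\mathcal G$ has finitely many players and vertices, and an initial vertex $v_0$. Terminal vertices carry a reward for each player. At any other vertex, the players choose actions simultaneously, and a table gives the distribution of the next vertex. All numbers are rational and written in binary.

A game is *acyclic* if its graph has no cycle, and *turn-based* if at most one player has a choice at each vertex. The *truncation* $\mathcal G^{[k]}$ is played like $\mathcal G$ for $k$ rounds. If no terminal has been reached by then, it ends with payoff $0$ for everyone.

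**Strategies and equilibria.** A strategy maps each history of vertices and action profiles to a distribution over actions. We write $\mathbb E_i(\bar\sigma)$ for the expected payoff of player $i$ under the profile $\bar\sigma$. A profile is an *$\varepsilon$-NE* if no player can gain more than $\varepsilon$ by deviating alone, and an *NE* if it is a $0$-NE. It is a *subgame-perfect equilibrium* (SPE) if its continuation after every history is an NE.

We use two standard facts. In an NE, the continuation after a history of positive probability is an NE, and each player is indifferent between the actions that they play there with positive probability. Moreover, every finite-horizon game has an SPE, by backward induction.

**Problem 1 (Finite-horizon constrained existence).** Given a game $\mathcal G$, a horizon $k$ and payoff profiles $\bar x,\bar y$, does $\mathcal G^{[k]}$ have an NE $\bar\sigma$ with $x_i\le \mathbb E_i(\bar\sigma)\le y_i$ for every $i$?

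In an acyclic game, truncating at the number of vertices changes nothing. Conversely, if $k$ is unary, then $\mathcal G^{[k]}$ unrolls into an acyclic game of polynomial size. The unary case of Problem 1 is thus the constrained existence problem of acyclic games.

**Problem 2 (Approximate constrained existence [BHT26]).** Given a stopping game, profiles $\bar x,\bar y$ and $\varepsilon>0$, distinguish between the following cases:

- some NE has its payoffs in the intervals $[x_i,y_i]$;
- no $\varepsilon$-NE has its payoffs in the intervals $[x_i-\varepsilon,y_i+\varepsilon]$.

## 3 Tight bounds for two players

### 3.1 Computations as equations

Let $\mathcal M$ be a nondeterministic one-tape Turing machine whose head moves by $\pm1$ at each transition. It starts on a blank *circular* tape. We assume that exactly one transition is available initially, and that none leaves the accepting state.

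Number the tape letters and the transitions together by $\Gamma=\{0,\dots,M-1\}$, so that $0$ is the blank and $1$ is the initial transition. A cell is described by its letter or, if it carries the head, by the transition about to be executed.

A *window* is a tuple $(\xi,r,m,l)\in\Gamma^4$. It gives the new description $\xi$ of a cell, and the old descriptions of its right neighbour, of itself, and of its left neighbour. Let $a$ be $m$ if $m$ is a letter, and the letter written by $m$ otherwise. The window is *legal* if at most one of $r,m,l$ is a transition and:

- if $l$ is a transition moving right, or $r$ is a transition moving left, and its target state $q$ is not accepting, then $\xi$ is a transition from $q$ reading $a$;
- otherwise, $\xi=a$.

Let $\Lambda$ be the set of the codes $\xi+Mr+M^2m+M^3l$ of legal windows. Note that $0\in\Lambda$.

Fix a rational $\theta\in(0,1)$. For a finite set $D$ of integers, let
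$$\langle D\rangle_t=\Big\{\sum_{0\le j<2^t}d_j\theta^j \ \Big|\ d_j\in D\Big\}.$$
Then
$$\langle D\rangle_0=D,\qquad \langle D\rangle_{t+1}=\langle D\rangle_t+\theta^{2^t}\langle D\rangle_t. \tag{1}$$
For $n\ge2$, define
$$W=2^n,\qquad \rho=M\theta^{-1}+M^2+M^3\theta,\qquad F=1+\rho\,\theta^W,$$
$$Z_n=F\,\langle\Gamma\rangle_{3n}+\langle-\Lambda\rangle_{3n}+\{-1\}.$$
Multiplying by $F$ turns a sequence of cells into the sequence of its windows. This gives the following.

**Lemma 1 (App. A.1).** *Assume that the denominator of $\theta$, in lowest terms, exceeds $M^4$. Run $\mathcal M$ on a circular tape of $W$ cells.*

1. *If some accepting run has at most $W^2/2$ transitions and ends with a blank tape, then $0\in Z_n$.*
2. *If $0\in Z_n$, then some run is accepting.*

### 3.2 Games that compute sets

It is convenient to pay rewards along the play. We describe a two-player game by assigning to each vertex and action pair an *outcome*
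$$\bar r+\sum_w p_w\,w,\qquad \bar r\in\mathbb Q^2,\quad p_w\ge0,\quad \sum_wp_w\le\tfrac12.$$
The players collect $\bar r$. The play then moves to $w$ with probability $p_w$, and stops with the remaining probability. If the rounds run out at a vertex $v$, the players also collect a *final reward* $\nu(v)$. A number $c$ used as a reward stands for the pair $(c,-c)$.

All our outcomes satisfy $\|\bar r\|_\infty+\sum_wp_w\le1$ and $r_1+r_2\le0$. All final rewards are numbers in $[-1,1]$, and $\nu(v_0)=0$. Expected payoffs therefore lie in $[-1,1]$, and their sum is at most $0$. This notation does not extend the model.

**Lemma 2 (App. A.2).** *Such a description can be turned, in polynomial time, into a stopping game with terminal rewards in $[-4,4]$. For every $k$, the truncation of that game at $k$ has the same strategies and expected payoffs as the described game played for $k$ rounds.*

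A *position* $(v,\tau)$ is the game played from $v$ with $\tau$ rounds left. An NE is *efficient* if its payoffs sum to $0$, that is, if outcomes with $r_1+r_2<0$ have probability $0$. After a history of positive probability, the continuation of an efficient NE is efficient.

**Definition 3 (Computed set).** A position *computes* $S\subseteq\mathbb R$ if the payoffs of its efficient NEs are exactly the pairs $(x,-x)$ with $x\in S$, and each of these pairs is the payoff of an SPE.

Thus $(v,0)$ computes $\{\nu(v)\}$. A vertex is *zero-sum* if every outcome reachable from it has $r_1+r_2=0$. If $v$ is zero-sum and $(v,\tau)$ computes $\{\gamma\}$, then $\gamma$ is the value of that position. Player 1 can then secure $\gamma$, and player 2 can secure $-\gamma$, whatever the opponent does.

We use two kinds of vertices.

**Choice vertices.** Let $o_d=c_d+\sum_wp_{d,w}w$, for $d\in D$, be outcomes whose rewards $c_d$ are numbers. At the vertex $\bigvee_{d\in D}o_d$, each player names an element of $D$. If both name $d$, the outcome is $o_d$. Otherwise the play stops with reward $(-1,-1)$. When $D$ is a singleton, we denote the vertex by its only outcome.

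**Lemma 4.** *Let $v=\bigvee_d o_d$. If $(w,\tau)$ computes $S_w$ for every successor $w$ of $v$, then $(v,\tau+1)$ computes $\bigcup_d\big(c_d+\sum_wp_{d,w}S_w\big)$.*

*Proof.* In an efficient NE the players agree almost surely. Their choices are independent, so both name the same $d$ with probability $1$. The continuations after $o_d$ are efficient NEs, which gives one inclusion.

Conversely, let both players name $d$ and continue with efficient SPEs having the desired payoffs. After other action pairs, use arbitrary SPEs. A unilateral deviation in the first round pays $-1$, so this profile is an SPE. ∎

**Product vertices.** Given a vertex $w$ and a pair of vertices $g=(g^+,g^-)$, consider the matrix
$$A(x)=\begin{pmatrix} x&-\frac34&\frac34\\[2pt] \gamma-1&\gamma+\frac14&\gamma-\frac14\\[2pt] -\gamma+1&-\gamma+\frac14&-\gamma-\frac14\end{pmatrix}.$$
At the vertex $w\otimes g$, player 1 picks a row and player 2 picks a column. The outcome is one half of the selected entry, with the symbols $x$, $\gamma$ and $-\gamma$ replaced by the vertices $w$, $g^+$ and $g^-$. For instance, the pair $(3,1)$ has outcome $\frac12+\frac12g^-$.

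**Lemma 5.** *Assume that $(w,\tau)$ computes $S$, that $g^+$ and $g^-$ are zero-sum, and that $(g^\pm,\tau)$ computes $\{\pm\gamma\}$ with $0<\gamma<\frac12$. Then $(w\otimes g,\tau+1)$ computes $\frac\gamma8S$.*

*Proof.* For $x\in[-1,1]$, consider the distributions
$$p^*=\Big(\frac14,\frac{3+x}8,\frac{3-x}8\Big),\qquad q^*=\Big(\gamma,\frac{1-\gamma+\gamma x}2,\frac{1-\gamma-\gamma x}2\Big).$$
Every column of $A(x)$ pays $\gamma x/4$ against $p^*$, and every row pays $\gamma x/4$ against $q^*$. So $A(x)$ has value $\gamma x/4$. For $x\in S$, playing $(p^*,q^*)$ and continuing with the appropriate SPEs gives an efficient SPE with payoff $\gamma x/8$.

Conversely, take an efficient NE, with first-round distributions $p$ and $q$. The difficulty is that the pair $(1,1)$ might have probability $0$, in which case the continuation at $w$ need not be an NE. Let $x_1$ be player 1's best-response payoff in that continuation, and let $-x_2$ be player 2's. Both $x_1$ and $x_2$ lie in $[-1,1]$. If $p_1q_1>0$, then $x_1=x_2\in S$.

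Each entry of positive probability pays player 1 exactly the amount given by $\frac12A(x_1)$. In every entry, she can obtain at least that amount. Hence $p$ is a best response to $q$ in $A(x_1)$. Likewise, $q$ is a minimising best response to $p$ in $A(x_2)$.

Put $a=p_2-p_3$ and $b=q_2-q_3$. After subtracting $b/4$, the row payoffs against $q$ are
$$(x_1q_1-b,\quad \gamma-q_1,\quad q_1-\gamma).$$
After subtracting $a\gamma$, the column costs against $p$ are
$$(x_2p_1-a,\quad \tfrac14-p_1,\quad p_1-\tfrac14).$$

*Suppose $q_1=0$.* Row 2 beats row 3, so $p_3=0$ and $a=1-p_1$.

- If $p_1\le\frac14$, column 1 costs at most $p_1-\frac34$ and is the only best column. This contradicts $q_1=0$.
- If $p_1>\frac14$, column 2 beats column 3, so $b=1$. Row 2 then beats row 1, contradicting $p_1>0$.

*Suppose $p_1=0$.* Column 3 beats column 2, so $q_2=0$ and $b=q_1-1$.

- If $q_1\le\gamma$, row 1 pays at least $1-\gamma-q_1>\gamma-q_1$ and is the only best row. This contradicts $p_1=0$.
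- If $q_1>\gamma$, row 3 beats row 2, so $a=-1$. Column 3 then beats column 1, contradicting $q_1>0$.

Therefore $p_1q_1>0$, and $x_1=x_2=x$ for some $x\in S$. The pair $(p,q)$ is a saddle point of $A(x)$, so the payoff is $\gamma x/8$. ∎

### 3.3 The construction

The game below depends on the machine only. The length of the tape is set by the horizon.

**Lemma 6.** *From $\mathcal M$, one can construct in polynomial time a two-player stopping game $\mathcal G_{\mathcal M}$, with rewards in $[-4,4]$, that has the following property. Let $\theta=1/(512M^4)$, $n\ge2$ and $k=6n+4$.*

- *If $0\in Z_n$, then $\mathcal G_{\mathcal M}^{[k]}$ has an SPE with payoff $(0,0)$.*
- *Otherwise, every NE of $\mathcal G_{\mathcal M}^{[k]}$ has payoff $(0,-1)$.*

*Proof.* We describe the game in the notation of Section 3.2 and apply Lemma 2. In the table, $D$ ranges over the two sets $\Gamma$ and $-\Lambda$, and $d$ ranges over $D$.

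| Vertex | Definition | Final reward |
|---|---|---|
| $f^\pm$ | $\frac12\hat f^\pm$ | $0$ |
| $\hat f^\pm$ | $f^\pm\otimes f$ | $\pm32\theta$ |
| $h_0^\pm$ | $\frac12h_5^\pm$ | $\pm256\theta$ |
| $h_1^\pm$ | $h_0^\pm\otimes h_0$ | $0$ |
| $h_i^\pm$, for $2\le i\le5$ | $\frac12h_{i-1}^\pm$ | $0$ |
| $u_D$ | $\bigvee_{d\in D}\big(\frac14a_{D,d}+\frac1{16}b_D\big)$ | $0$ |
| $a_{D,d}$ | $\frac12u_D$ | $\theta d$ |
| $b_D$ | $u_D\otimes f$ | $0$ |
| $s$ | $\frac14\hat s$ | $0$ |
| $\hat s$ | $\frac12s$ | $-\theta$ |
| $\varphi^\pm$ | $\pm\frac1\rho+\frac1{256}h_0^\pm$ | $0$ |
| $y_1$ | $u_\Gamma\otimes\varphi$ | $0$ |
| $y_2$ | $\frac1{8\rho}u_{-\Lambda}+\frac1{8\rho}s$ | $0$ |
| $z$ | $\frac14y_1+\frac14y_2$ | $0$ |

At $v_0$, each player chooses *in* or *out*. If player 1 is out, the play stops with reward $(0,-1)$. If she is in and player 2 is out, it stops with reward $(-1,0)$. If both are in, the outcome is $\frac12z$.

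**Powers of $\theta$.** The vertices $f^\pm$, $\hat f^\pm$, $h_i^\pm$ and $\varphi^\pm$ are zero-sum. By Lemmas 4 and 5, the loop through $f^\pm$ maps $\pm\gamma$ to $\pm\gamma^2/16$ in two rounds. The loop through $h_0^\pm$ maps $\pm\gamma$ to $\pm\gamma^2/256$ in six rounds. Since $256\theta<\frac12$, induction gives, for all $t\ge0$:
$$(f^\pm,2t+1)\text{ computes }\{\pm16\,\theta^{2^t}\},\qquad (h_0^\pm,6t)\text{ computes }\{\pm256\,\theta^{2^t}\}.$$
Hence $(\varphi^\pm,6n+1)$ computes $\{\pm F/\rho\}$, where $0<F/\rho=1/\rho+\theta^W<\frac12$.

**Sequences of digits.** Let $\kappa_t=\frac\theta4\,8^{-t}$. We claim that $(u_D,2t+1)$ computes $\kappa_t\langle D\rangle_t$. For $t=0$, this follows from the final rewards. If it holds for $t$, then with $2t+2$ rounds left:

- each $a_{D,d}$ computes $\frac12\kappa_t\langle D\rangle_t$;
- the vertex $b_D$ computes $2\theta^{2^t}\kappa_t\langle D\rangle_t$.

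Lemma 4 and (1) give the claim for $t+1$. Similarly, $(s,2t+1)$ computes $\{-\kappa_t\}$.

**The equation.** Take $t=3n$. With $6n+2$ rounds left, the vertices $y_1$ and $y_2$ compute
$$\frac{\kappa_{3n}}{8\rho}F\langle\Gamma\rangle_{3n}\qquad\text{and}\qquad\frac{\kappa_{3n}}{8\rho}\big(\langle-\Lambda\rangle_{3n}+\{-1\}\big).$$
So $(z,6n+3)$ computes $\frac{\kappa_{3n}}{32\rho}Z_n$.

**The initial vertex.** If $0\in Z_n$, let both players choose in and continue with an SPE of payoff $(0,0)$. A player who deviates to out gets $0$, so this profile is an SPE.

Conversely, take an NE in which player 1 chooses in with positive probability. Conditionally on that choice, each player expects at least $0$, since otherwise that player would gain by choosing out. The two conditional payoffs sum to at most $0$, so both are $0$. Player 2 therefore chooses in almost surely, and the continuation at $z$ is an NE with payoff $(0,0)$. Hence $0\in Z_n$. If $0\notin Z_n$, player 1 must thus choose out in every NE. ∎

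### 3.4 Algorithm

The upper bounds follow from the sequence form of [KMS96]. For a two-player instance of Problem 1, let $m$ be the size of $(\mathcal G,\bar x,\bar y)$.

**Lemma 7 (App. A.3).** *There is a constant $C$ such that, for two players and $k\ge1$:*

1. *Problem 1 can be decided in nondeterministic time $O(m^{Ck})$.*
2. *If $\varepsilon\le2^{-m^{Ck}}$ and $\mathcal G^{[k]}$ has an $\varepsilon$-NE with payoffs in the intervals $[x_i-\varepsilon,y_i+\varepsilon]$, then the instance is positive.*

### 3.5 Hardness

**Theorem 8.** *The constrained existence problem of NEs in two-player acyclic concurrent games is NEXPTIME-complete. Even with rewards in $[-4,4]$, it is NEXPTIME-hard to distinguish the games having an SPE with payoff $(0,0)$ from those in which every NE has payoff $(0,-1)$.*

*Proof.* Membership follows from Lemma 7. For hardness, fix a language in NEXPTIME and a word $w$. Let $\mathcal M$ write $w$, run a one-tape machine for the language, and erase its tape before accepting. Choose $n\ge2$, polynomial in $|w|$, such that every run has fewer than $2^n$ transitions.

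No run wraps around a tape of $W=2^n$ cells. By Lemma 1, the word $w$ is in the language if and only if $0\in Z_n$. Now apply Lemma 6, and unroll $\mathcal G_{\mathcal M}^{[6n+4]}$ into an acyclic game of polynomial size. ∎

In an acyclic game with $N$ vertices, every profile has memory horizon $N$ in the sense of [BHT26]. Constrained existence of exact NEs with a given memory horizon is therefore NEXPTIME-hard too, even when that horizon is unary.

We now fix the game and let the horizon vary. By Lemma 7, the set of horizons at which a given constraint can be met is recognisable in nondeterministic time $2^{O(k)}$. Every set of that complexity appears in this way along an arithmetic progression, up to finitely many exceptions.

**Theorem 9.** *Let $A\subseteq\mathbb N$ be such that membership of $n$ in $A$ is recognisable in nondeterministic time $2^{O(n)}$. There are a two-player stopping game $\mathcal G$ and an integer $c$ such that, for all sufficiently large $n$:*

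- *if $n\in A$, then $\mathcal G^{[cn+4]}$ has an SPE with payoff $(0,0)$;*
- *if $n\notin A$, then every NE of $\mathcal G^{[cn+4]}$ has payoff $(0,-1)$.*

*Consequently, Problem 1 with two players and a binary horizon is 2-NEXPTIME-complete, even for one fixed stopping game and $\bar x=\bar y=(0,0)$.*

*Proof.* Choose an integer $a$ and a one-tape nondeterministic machine $\mathcal N$ for $\{1^n\mid n\in A\}$ whose runs have length at most $2^{(a-1)n}$ for large $n$. On a blank circular tape of $W=2^{an}$ cells, the machine $\mathcal M$ works as follows.

1. It marks its initial cell and puts a token on every cell.
2. It repeatedly goes round the tape, removing every second token, until one is left. It counts these $an$ turns in unary on another track.
3. It derives $1^n$ from that count and runs $\mathcal N$.
4. If $\mathcal N$ accepts, it erases the tape and accepts.

For large $n$, the simulation of $\mathcal N$ fits on the tape, and every run has $O(W\log W)\le W^2/2$ transitions. Lemmas 1 and 6, applied with $an$ in place of $n$, prove the first statement with $c=6a$.

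By padding, some 2-NEXPTIME-complete language $L\subseteq\{0,1\}^*$ is recognisable in nondeterministic time $2^{O(2^{|w|})}$. Let $n(w)\ge2^{|w|}$ be the integer with binary expansion $1w$. The set $A=\{n(w)\mid w\in L\}$ satisfies our hypothesis. The map $w\mapsto c\,n(w)+4$, corrected on finitely many words, is then a polynomial-time reduction. Membership follows from Lemma 7. ∎

By the nondeterministic time hierarchy theorem, the problem for this fixed game is not in NEXPTIME.

### 3.6 About the error term

**Corollary 10.** *Unless EXPTIME = NEXPTIME, no deterministic algorithm solves Problem 2 in time $2^{\mathrm{poly}(m)}\,b^{\mathrm{poly}(m)}$, where $m$ is the size of the game and the constraints, and $b$ is the bit-size of $\varepsilon$. This holds already for two-player acyclic concurrent games.*

*Proof.* Take an instance of size $m$ of the problem of Theorem 8. Its plays have at most $m$ rounds. Put $\varepsilon=2^{-m^{Cm}}$. By Lemma 7, one of the two cases of Problem 2 holds, and the answer is that of the exact instance. Since $b=2^{\mathrm{poly}(m)}$, the algorithm would decide that instance in exponential time. ∎

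The running time announced in [BHT26, Section 3.6] is of this form. The discrepancy comes from the grid of [BHT26, Section 3.5]. The number of iterations is indeed linear in $b$. However, each iteration enumerates the cubes of the grid, and their number grows at least as fast as $1/\varepsilon$.

## 4 A lower bound for turn-based games

Lemma 5 relies on two players keeping each other indifferent in the same round. In a turn-based game, we instead let three players rotate through three roles. One carries a number in their payoff, one randomises, and one checks the probability used. Each check gives only an inequality, which is turned into an equality higher up in the game.

### 4.1 Clean equilibria

The games of this section are acyclic and have three players. Each non-terminal vertex is either stochastic or owned by a player, who picks a successor. There are three kinds of terminals.

- *Ordinary* terminals have rewards in $[-1,1]^3$.
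- The *jackpot* pays $J=3\pi^{-N}-1$ to everyone, where $N$ is the number of vertices and $\pi$ is the least positive transition probability.
- A *threat* has a single predecessor. The owner of that predecessor gets $-2$ at the threat, and may instead move to an ordinary terminal or to the jackpot. The other two rewards of the threat lie in $[-1,1]$.

An NE from a non-terminal vertex reaches threats with probability $0$, since executing one is strictly worse than the alternative. We call an NE *clean* if it reaches ordinary terminals almost surely. We write $\mathcal C(v)$ for the set of payoffs of clean NEs from $v$.

**Lemma 11.** *An NE from a non-terminal vertex that pays some player at most $1$ is clean.*

*Proof.* Let $h$ be the length of a longest path from $v$. We show by induction on $h$ that an NE from $v$ that reaches the jackpot with positive probability pays every player at least $(J+1)\pi^h-1$. This quantity is at least $2$.

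The case $h=0$ is immediate. At a stochastic vertex, some successor of probability at least $\pi$ satisfies the induction hypothesis. All other continuations pay at least $-1$, which gives the bound.

At an owned vertex, some successor in the support satisfies the induction hypothesis and pays the owner at least $2$. By indifference, every successor in the support pays the owner at least $2$. Each of those continuations therefore reaches the jackpot with positive probability, and the induction hypothesis applies to all of them. ∎

**Tests.** For $t\in[-1,1]$, the vertex $\mathsf{test}_i(t,w)$ is owned by player $i$, who moves either to $w$ or to an *appeal* vertex owned by another player $j$. There, player $j$ chooses between the jackpot and a threat. The threat pays $t$ to $i$, $-2$ to $j$, and $0$ to the third player.

**Lemma 12.** *We have $\mathcal C(\mathsf{test}_i(t,w))=\{\bar u\in\mathcal C(w)\mid u_i\ge t\}$.*

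*Proof.* A clean NE never visits the appeal vertex, and appealing would pay player $i$ at least $t$. Conversely, a clean NE from $w$ with $u_i\ge t$ extends to the test vertex, by letting $j$ execute the threat after an appeal. ∎

### 4.2 Representing sets

Let $\mathbf 1_i$ be the payoff profile that gives $1$ to player $i$ and $0$ to the others.

**Definition 13 (Representation).** Let $i\ne j$ be players. A vertex $v$ *represents $S$ with roles $(i,j)$* if every $\bar u\in\mathcal C(v)$ satisfies $u_j\ge0$, and
$$\{\bar u\in\mathcal C(v)\mid u_j=0\}=\{x\mathbf 1_i\mid x\in S\}.$$

Thus player $i$ carries the number, and any error shows up as a positive payoff for player $j$.

**Lemma 14.** *Let $i,j,\ell$ be the three players, in any order.*

1. *Every nonempty finite set $S$ of rationals in $[-1,1]$ can be represented with roles $(i,j)$, using $O(|S|)$ vertices.*
2. *Let distinct vertices $v_1,v_2$ represent $S_1,S_2$ with roles $(i,j)$, and let $p_1,p_2\in(0,\frac12]$. Then $p_1S_1+p_2S_2$ can be represented with roles $(i,j)$, using $O(1)$ new vertices.*
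3. *Let $v_1$ represent $S$ with roles $(i,\ell)$, let $v_2$ represent $\{\gamma\}$ with roles $(j,\ell)$, and let $0<e\le\min(\gamma/6,1/3)$. Then $\frac e\gamma S$ can be represented with roles $(i,j)$, using $O(1)$ new vertices, whose description involves $e$ but not $\gamma$.*

*Proof.* (1) Player $i$ picks some $x\in S$. Player $j$ then chooses between the terminal $x\mathbf 1_i$ and a threat that pays $-1$ to $i$ and $0$ to $\ell$. In a clean NE, indifference forces $i$ to pick a single $x$. Each $x$ is sustained by executing the threat after all other choices.

(2) Use a stochastic vertex that leads to $v_1$ with probability $p_1$, to $v_2$ with probability $p_2$, and otherwise to the terminal $(0,0,0)$. Its set of clean NE payoffs is $p_1\mathcal C(v_1)+p_2\mathcal C(v_2)$. Player $j$ gets $0$ exactly when she gets $0$ in both continuations.

(3) Add the following vertices:

- a stochastic vertex $w$, leading uniformly to $v_1$, to $v_2$ and to the terminal $-3e\mathbf 1_j$;
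- the vertex $w'=\mathsf{test}_j(e,w)$;
- a vertex $w''$ at which player $\ell$ chooses between $w'$ and the terminal $-e\mathbf 1_j$;
- the output vertex $v=\mathsf{test}_j(0,w'')$.

By Lemma 12, every clean NE from $v$ has $u_j\ge0$. Take one with $u_j=0$, and let $p$ be the probability that $\ell$ moves to $w'$. If $p=0$, then $u_j=-e$. If $p=1$, then $u_j\ge e$, by the inner test. Hence $0<p<1$.

Player $\ell$ is therefore indifferent, and gets $0$ from $w$. His payoffs from $v_1$ and $v_2$ are nonnegative, so both are $0$. These two continuations thus pay $x\mathbf 1_i$, for some $x\in S$, and $\gamma\mathbf 1_j$. The payoff from $v$ is
$$\frac{px}3\,\mathbf 1_i+\Big(\frac{p\gamma}3-e\Big)\mathbf 1_j.$$
Since $u_j=0$, we have $p=3e/\gamma$, and the payoff is $\frac{ex}\gamma\mathbf 1_i$.

Conversely, given $x\in S$, use these two continuations and $p=3e/\gamma\le\frac12$. The inner test passes because $\gamma/3-e\ge e$. Player $\ell$ gets $0$ from both of his moves at $w''$, and the outer test passes with equality. This is a clean NE with payoff $\frac{ex}\gamma\mathbf 1_i$. ∎

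### 4.3 Hardness

**Theorem 15.** *Deciding whether a three-player acyclic turn-based game has an NE with payoff $(0,0,0)$ is NEXPTIME-hard.*

*Proof.* Take $\mathcal M$ and $n$ as in the proof of Theorem 8. This time, let $B=2M^4W^3$ and $\theta=1-1/B$. The number $\theta$ has polynomial bit-size, and its denominator exceeds $M^4$. By Lemma 1, it suffices to build a game that has the required NE exactly when $0\in Z_n$.

**A sequence of sets.** Define
$$P_0=\theta,\qquad Q_0=\theta^{-1},\qquad P_{t+1}=P_t/Q_t,\qquad Q_{t+1}=Q_t/P_t.$$
Then $P_t=\theta^{2^t}=1/Q_t$. For $t\le3n$, we have $P_t\ge1-2^t/B\ge\frac12$ and $Q_t\ge1$. Treating numbers as singletons, we also have
$$\langle D\rangle_{t+1}=\langle D\rangle_t+\langle D\rangle_t/Q_t,\qquad F=1+\rho P_n,$$
$$Z_n/F=\langle\Gamma\rangle_{3n}+\big(\langle-\Lambda\rangle_{3n}+\{-1\}\big)/F.$$
So $Z_n/F$ is the last term of a sequence $S_1,S_2,\dots$ of $O(n)$ sets, in which each $S_r$ has one of three forms:

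- an explicitly listed set of rationals of absolute value at most $M^4$;
- $S_a+\beta S_b$, with distinct $a,b<r$ and $\beta\in\{1,\rho\}$;
- $S_a/\gamma_0$, with $a,b<r$, $S_b=\{\gamma_0\}$ and $\gamma_0\ge\frac12$.

**The game.** Let $K=\lceil\max(12,2\rho,M^4)\rceil$. By induction on $r$, we build six vertices that represent $K^{-r}S_r$, one for each choice of roles. The three forms are handled by the three parts of Lemma 14.

- For a listed set, we have $K^{-r}S_r\subseteq[-1,1]$.
- For a sum, take $p_1=K^{a-r}$ and $p_2=\beta K^{a-r}$, both at most $\frac12$.
- For a quotient, the represented divisor is $\gamma=K^{-b}\gamma_0$. Take $e=K^{a-r-b}$. Then $e\le K^{-b}/12\le\min(\gamma/6,1/3)$, and $\frac e\gamma K^{-a}S_a=K^{-r}S_r$.

The game has polynomially many vertices. Its probabilities and rewards, including $J$, have polynomial bit-size. Let it start at a vertex representing the last set of the sequence. By Lemma 11, an NE with payoff $(0,0,0)$ is clean. By Definition 13, such an NE exists if and only if $0\in Z_n$. ∎

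### 4.4 The two-player case

The third player cannot be removed unless PSPACE = NEXPTIME. The proof applies the description of equilibrium payoffs by rectangles, due to [LRTZ06], to acyclic graphs.

**Proposition 16 (App. B.1).** *The constrained existence problem of NEs in two-player acyclic turn-based games is in PSPACE.*

## 5 Discussion

A finite horizon makes constrained existence decidable, but rounding remains essential for an exponential running time. For two concurrent players, unfolding the game and guessing an equilibrium of the tree already gives the right complexity class.

Our results have three limitations. First, with three or more players, the acyclic problem is NEXPTIME-hard and lies in EXPSPACE, by unfolding and [Can88]. We do not close this gap. Second, Theorem 15 uses upper bounds on payoffs and threats that are not credible, so it does not cover SPEs. Third, Theorem 9 concerns games that end at the horizon. Under the memory horizons of [BHT26], the play instead continues with memoryless strategies, and for that variant we prove only NEXPTIME-hardness. It would be interesting to know whether a binary memory horizon also costs a second exponential.

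## A Appendix for Section 3

### A.1 Proof of Lemma 1

We have $0\in Z_n$ exactly when there are $\xi_j\in\Gamma$ and $\eta_j\in\Lambda$, for $0\le j<W^3$, such that
$$\big(1+M\theta^{W-1}+M^2\theta^W+M^3\theta^{W+1}\big)\sum_j\xi_j\theta^j=1+\sum_j\eta_j\theta^j.$$
Extend both sequences by $0$ to all integers. The coefficient of $\theta^j$ on the left is
$$\omega_j=\xi_j+M\xi_{j-W+1}+M^2\xi_{j-W}+M^3\xi_{j-W-1},$$
which is the code of a window.

The difference of the two sides is an integer polynomial in $\theta$, with coefficients of absolute value at most $M^4$. If a nonzero integer polynomial vanishes at $\theta$, then the denominator of $\theta$ divides its leading coefficient. That denominator exceeds $M^4$, so the equation is equivalent to
$$\omega_0=1+\eta_0,\qquad \omega_j=\eta_j\quad(j\ge1). \tag{2}$$

**From a run to a solution.** Consider an accepting run with $T\le W^2/2$ transitions and a blank final tape. Let $d_0,\dots,d_{T-1}$ be its head moves. Put $j_0=0$ and $j_{t+1}=j_t+W+d_t$, so that transition $t$ is executed on cell $j_t\bmod W$.

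Let $\xi_{j_t}$ be that transition. For every other $j\ge0$, let $\xi_j$ be the letter written at the last $j_t<j$ congruent to $j$ modulo $W$, or the blank if there is none.

Transitions are at distance at least $W-1\ge3$ from each other, so all windows with $j\ge1$ are legal. Moreover, $\omega_0=1$. The final tape is blank, so $\xi_j=0$ for $j>j_{T-1}$. Hence $\omega_j=0$ for $j>T(W+1)$, and $T(W+1)<W^3$. Setting $\eta_0=0$ and $\eta_j=\omega_j$ for $j\ge1$ solves (2).

**From a solution to a run.** Assume (2). Then $\eta_0=\xi_0-1$ is a legal code smaller than $M$. The only such code is $0$, so $\xi_0$ is the initial transition. All windows with $j\ge1$ are legal, including those with $j\ge W^3$, whose code is $0$.

By legality, an index $j\ge1$ holds a transition exactly when $j=j'+W+d$, where $j'$ holds a transition with move $d$ and a non-accepting target. By induction on $j$, the transitions form a single chain $0=j_0<j_1<\cdots$, and each starts in the target state of the previous one.

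Along each residue class modulo $W$, the letter is initially blank, and it is copied until a transition reads and overwrites it. The chain is therefore a run on the circular tape. It is finite because $\xi$ has finite support, so its last transition enters the accepting state. ∎

### A.2 Proof of Lemma 2

We use the potential transformation of [NHR99]. For each outcome $\bar r+\sum_wp_ww$ of a vertex $v$, send the remaining probability to a new terminal with reward
$$\frac{\bar r+\sum_wp_w\nu(w)-\nu(v)}{1-\sum_wp_w}.$$
Each coordinate of the numerator lies in $[-2,2]$, and the denominator is at least $\frac12$. So the game is stopping, and its rewards lie in $[-4,4]$. The histories at which decisions are taken are unchanged.

We claim that a profile with payoff $\bar u$ from $(v,\tau)$ now has payoff $\bar u-\nu(v)$. This is clear for $\tau=0$. For the induction step, fix an outcome, and let $\bar u_w$ be the original continuation payoffs. The new payoff is
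$$\bar r+\sum_wp_w\nu(w)-\nu(v)+\sum_wp_w\big(\bar u_w-\nu(w)\big)=\bar r+\sum_wp_w\bar u_w-\nu(v).$$
Averaging over action pairs proves the claim. The lemma follows, since $\nu(v_0)=0$. ∎

### A.3 Proof of Lemma 7

Unfold $\mathcal G^{[k]}$ into a tree, in which player 2 moves in each round without seeing player 1's current action. This is an extensive-form game with perfect recall, of size $m^{O(k)}$.

Its sequence form [KMS96] consists of rational matrices $E_i,A_i$ and vectors $e_i$, computable in time polynomial in the tree, with the following property. The strategies of player $i$ map onto the vectors $r_i\ge0$ satisfying $E_ir_i=e_i$, and player $i$'s expected payoff is $r_i^{\top}A_ir_{3-i}$.

By linear programming duality, player $i$'s best-response payoff is the minimum of $e_i^\top z_i$ subject to
$$s_i:=E_i^\top z_i-A_ir_{3-i}\ge0.$$
Moreover, $r_i^\top s_i=e_i^\top z_i-r_i^\top A_ir_{3-i}$.

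A *selection* picks, for each player $i$ and each index $j$, one of the two coordinates $r_{i,j}$ and $s_{i,j}$. For each selection, consider the linear program that minimises $\delta\ge0$ subject to the following constraints:

- $r_i\ge0$, $E_ir_i=e_i$ and $s_i\ge0$, for both players;
- every selected coordinate is at most $\delta$;
- $x_i-\delta\le e_i^\top z_i\le y_i+\delta$, for both players.

The instance is positive exactly when some selection has optimum $0$. Guessing the selection and solving the program proves the first statement.

For the second, take an $\varepsilon$-NE as in the statement, together with optimal dual vectors $z_i$. Then $r_i^\top s_i\le\varepsilon$, so $\min(r_{i,j},s_{i,j})\le\sqrt\varepsilon$ for all $i,j$. Also, $x_i-\varepsilon\le e_i^\top z_i\le y_i+2\varepsilon$. Some selection thus has optimum at most $2\sqrt\varepsilon$.

That optimum is a rational of bit-size polynomial in the size of the program. It is therefore either $0$ or at least $2^{-m^{O(k)}}$. For $C$ large enough, it must be $0$. ∎

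## B Appendix for Section 4

### B.1 Proof of Proposition 16

Insert a stochastic vertex after each action, so that the owner of a vertex picks a successor. Let $\mathrm{val}_i(v)$ be the payoff that player $i$ can secure from $v$ against the other player. These values are computed in polynomial time by backward induction.

We define a family $\mathcal R(v)$ of closed axis-parallel rectangles, possibly degenerate. Empty rectangles are discarded.

- At a terminal, the only rectangle is the reward profile.
- At a stochastic vertex with probabilities $p_w$, take all sums $\sum_wp_wR_w$ with $R_w\in\mathcal R(w)$.
- At a vertex of player 1, put $H=[\mathrm{val}_1(v),\infty)$. Take $(I\cap H)\times J$ for every rectangle $I\times J$ of a successor. Also take $(I\cap I'\cap H)\times\mathrm{conv}(J\cup J')$ whenever $I\times J$ and $I'\times J'$ are rectangles of two distinct successors.
- Vertices of player 2 are treated symmetrically.

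By induction, the union of $\mathcal R(v)$ is the set of NE payoffs from $v$. Only owned vertices need an argument, say those of player 1.

In an NE, player 1 gets at least $\mathrm{val}_1(v)$, and all continuations in the support are NEs that give her the same payoff. Player 2's payoff lies between his least and his greatest payoff in these continuations. So the payoff profile lies in one of the listed rectangles.

Conversely, each point of a listed rectangle is obtained by mixing at most two NE continuations that give player 1 the same payoff, at least $\mathrm{val}_1(v)$. After any other move, player 2 holds her to at most $\mathrm{val}_1(v)$. This profile is an NE.

Let $Q$ be the product of the denominators of all rewards and probabilities. If the longest path from $v$ has length $h$, then all corners in $\mathcal R(v)$ have coordinates that are multiples of $Q^{-(h+1)}$, bounded by the largest absolute reward. They thus have polynomial bit-size.

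An alternating machine guesses a rectangle at $v_0$ that meets the constraint. To verify a rectangle, it guesses the successor rectangles from which it is formed, checks the formula, and universally picks one of them to verify next. It runs in polynomial time, so the problem is in PSPACE. ∎
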